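\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\def\Pr{{\mathbb P}}
\def\Ex{{\mathbb E}}
\def\Bin{{\rm Bin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Worst-Case Price of Load Balancing for LRU Caching with Consistent Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistent hashing lets $N$ least-recently-used (LRU) servers act like one large cache. It leaves their request loads uneven, however, and sending a request to a less busy server usually causes a miss. We determine the worst-case price of removing this imbalance. The servers are identical, items have unit size, hashing is uniform, and the request trace is arbitrary but fixed in advance.

We give a randomized router under which the numbers of requests answered by any two servers never differ by more than $b$. As the server size grows, its expected long-run miss ratio exceeds that of a single LRU cache with a $1-o(1)$ fraction of the total memory by at most $(N-1)/(Nb)+o(1)$, where every migration counts as a miss. For every $N$ and $b$, this constant is optimal among clusters that store at most one copy of each item. With replication, unlimited memory and knowledge of the future, the worst-case excess is still at least $(1-2/\sqrt N)/b$. The router records the items that it has moved. A variant keeps only $O(Nb)$ records on average and has excess at most $3/b+o(1)$.

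The analysis rests on a routing step that is a bijection on the joint state of loads and item assignments. As a result, the assignment remains a uniformly random hash function, independent of the loads, on every trace.
\end{abstract}

\section{Introduction}\label{s:intro}

A caching system is spread over many servers to obtain two resources: memory and the capacity to answer requests. Consistent hashing~\cite{karger} is the usual way to organize these servers, for example in Memcached deployments~\cite{nishtala}. An operator would like to treat the result as one machine that has the memory and the speed of all the servers together.

Ji, Quan and Tan~\cite{jqt} justified the first half of this picture. For independent requests with Zipf popularities of exponent above one, they proved that a hashed cluster of large LRU servers has the miss ratio of a single virtual LRU cache. The second half fails in the same model. The server that hosts the most popular item receives a fixed fraction of all requests, however many servers are added.

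Practical systems therefore redirect requests away from busy servers~\cite{mtz,vimeo,dlb}. A redirected request tends to arrive at a server that lacks the item, so balance is bought with misses. The same conflict is prominent in the serving of language models~\cite{nixon,dualmap}. This raises a basic question: \emph{can a cluster act as one cache and as one server at the same time, and at what price?}

We answer this question for identical servers, unit-size items and arbitrary traces that do not depend on the random choices of the cluster. Suppose that the cumulative loads of any two servers must stay within $b$ of each other. For many large servers, the worst-case price is then an increase of $(1+o(1))/b$ in the expected miss ratio. The upper bound needs no popularity model, no replication and no spare processing speed.

The obstacle to such a result is that hash values are reused. After a few requests, the loads depend on the hash values of exactly those items that may be requested again, and redirections add further dependence. In fact, when the servers are large, every deterministic balanced cluster misses on about a $1-1/N$ fraction of some trace that would fit in its total memory. We avoid the dependence by making the redirection rule invertible. An invertible rule preserves the uniform distribution, so the loads and the item assignments, once independent, stay independent.

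\subsection{Background}

\subsubsection{Consistent hashing with bounded loads}
Items are hashed to a ring whose arcs are owned by servers. In the bounded-load version~\cite{mtz}, a server can be declared full, and an arrival then continues along the ring to the first server that is not full. This rule has been applied to individual requests in front of a cache cluster~\cite{vimeo}.

\subsubsection{LRU caching}
An LRU cache of size $k$ holds the $k$ distinct items that were requested most recently. Our benchmark is one such cache that sees the whole trace and has no load constraint. Following~\cite{jqt}, we call it the virtual cache.

\subsection{Contributions of this paper}

\noindent (I) We introduce the \emph{reflection router}. It keeps the loads within $b$ of each other with certainty. Under uniform hashing, and after a start-up of $2Nb$ steps, it moves the requested item with probability exactly $p=(N-1)/(Nb)$ at every step of every fixed trace (Theorem~\ref{th:router}).

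\noindent (II) With this router, large LRU servers miss like a virtual cache of almost their total size, up to an expected excess of $p+o(1)$ per request. A variant with a table of $O(Nb)$ expected entries has excess at most $3/b+o(1)$ (Theorem~\ref{th:lru}). If the router may keep a full directory, then any demand replacement policy can be run on servers of any size, with no loss of memory and excess at most $2p$ (Theorem~\ref{th:any}).

\noindent (III) We prove matching worst-case lower bounds. The constant $p$ is optimal without replication, and replication improves it by a factor of at most $1+O(1/\sqrt N)$. Randomization is necessary (Theorem~\ref{th:lower}).

\noindent (IV) We return to the Zipf model of~\cite{jqt}. If each server owns a bounded number of equal arcs, then balancing the loads by forwarding along the ring leaves the cluster with the effective memory of only a bounded number of servers. The reflection router retains the full virtual size, provided that $b\to\infty$ and a vanishing fraction of each server is reserved for the most popular items (Theorem~\ref{th:zipf}).

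\subsection{Related work}

The comparison of hashed and pooled LRU caches goes back to the study of set-associative memories~\cite{smith}. Bender, Das, Farach-Colton and Tagliavini~\cite{bdft} proved it for worst-case traces, given slightly more memory and sets of superlogarithmic size. We borrow their method of charging misses to bad evictions. Neither these papers nor~\cite{jqt} constrain the request loads. Saino et al.~\cite{saino} quantify the imbalance of hashed caches under stochastic demand. Fan et al.~\cite{fan} remove it with a small front-end cache, which must itself be fast enough to absorb the popular items.

Bounded-load hashing~\cite{mtz,akt} and history-independent allocation~\cite{bkss} balance a changing set of distinct balls with few moves. They do not treat repeated requests for the same item or the resulting miss ratio. Chen, Coleman and Shrivastava~\cite{ccs} identified cascaded overflow on the ring and measured the misses that it causes. Theorem~\ref{th:zipf}(a) gives a rigorous miss-ratio bound for this effect in the presence of a popular item.

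Two lines of work are closest to ours. Liang and Borst~\cite{lb} trade delay against the probability of moving a flow, and one of their schemes transfers a flow to the least loaded server at a threshold. Their analysis uses mean-field limits for Poisson flows. Wang et al.~\cite{wang} and Agrawal et al.~\cite{akwz} study key-value stores under adversarial requests, using migration and replication respectively to bound the rejection rate of finite queues. The latter paper calls the reuse of hash values a reappearance dependency. To our knowledge, no earlier work determines the miss ratio that must be paid for a given load discrepancy on arbitrary traces.

Our rule adapts an idea from Monte Carlo sampling. In lifted Markov chains~\cite{dhn} and event-chain algorithms~\cite{bkw}, a blocked motion is reversed or passed to the blocking particle, and this preserves the target distribution. Maintaining a fixed distribution against every input sequence has also been used in online discrepancy theory~\cite{lss}. Here we use the hash value of each item as a separate lifting variable, and we give a discrete form of the dynamics that assigns each request whole to one server.

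\section{Model description}\label{s:model}

There are $N\ge2$ servers $S_1,\dots,S_N$, and we write $[N]=\{1,\dots,N\}$. Each server has room for $x$ items of unit size and starts empty. The trace $R_1,\dots,R_T$ is arbitrary, and $D$ is the set of items that occur in it. Unless stated otherwise, the trace is fixed before the cluster makes its random choices. Random traces that are independent of these choices are covered by conditioning.

\begin{assumption}[Uniform hashing]\label{as:suha}
The hash values $H(d)$, $d\in D$, are independent and uniform on $[N]$.
\end{assumption}

At step $t$, a single router sends $R_t$ to one server $J_t$, which answers it. A server that lacks the item must fetch it. It may then store the item or use it for this request only. Dropping an item is free.

We count \emph{every} transfer of an item to a server as a miss. This includes migrations between servers and fetches made in the background. Let $M$ be the total number of misses of the cluster. Let $M_k$ be the number of misses of an initially empty virtual LRU cache of size $k$ on the same trace.

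The load of $S_m$ is the number of requests that it has answered, $L_m(t)=|\{s\le t:J_s=m\}|$. For an integer $b\ge1$, a cluster is \emph{$b$-balanced} if, with certainty,
\begin{align}\label{eq:bal}
\max_m L_m(t)-\min_m L_m(t)\le b\quad\text{for all }t.
\end{align}
Round robin is $1$-balanced. Condition~(\ref{eq:bal}) implies $|L_m(t)-t/N|\le b$, and hence
\begin{align}\label{eq:window}
L_m(t)-L_m(s)\le (t-s)/N+2b,\qquad s\le t.
\end{align}

This is the sense in which the cluster acts as one server. Suppose that requests arrive at arbitrary times $\tau_1\le\tau_2\le\cdots$, and that each server answers its requests in order, taking one time unit for each. By Lindley's formula and~(\ref{eq:window}), request $t$ waits at most
\[
\max_{s\le t}\big[(t-s)/N-(\tau_t-\tau_s)\big]+2b.
\]
The first term is its waiting time at a single server that is $N$ times as fast.

Throughout the paper,
\begin{align}
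p=\frac{N-1}{Nb}.
\end{align}

\section{Main results}\label{s:main}

We first describe the router and its invariant distribution. We then compare the cluster with a virtual cache, give the lower bounds, and treat Zipf requests.

\subsection{Balancing loads while preserving uniform hashing}

The router keeps a \emph{label} $h(d)\in[N]$ for each item, which is the only server allowed to store $d$. Only labels that differ from $H(d)$ need to be recorded. It also keeps a \emph{clock} $z_m$ for each server, whose integer part will be the load of $S_m$.

Let $\Omega_t$ be the set of vectors $z\in(\frac1N\mathbb Z)^N$ that have pairwise distinct fractional parts and satisfy
\begin{align}
\max_m z_m-\min_m z_m<b,\qquad \sum_m\lfloor z_m\rfloor=t.
\end{align}
This set is finite and easy to sample from (Lemma~\ref{le:coord}).

\emph{Regular steps.} Let $m$ be the label of the requested item, and let $j$ be the server other than $m$ with the smallest clock. If $z_m+1<z_j+b$, the item \emph{stays}:
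\begin{align}\label{eq:stay}
z'_m=z_m+1,\qquad m'=m.
\end{align}
Otherwise it \emph{moves}:
\begin{align}\label{eq:move}
z'_m=z_j+b,\qquad z'_j=z_m+1-b,\qquad m'=j.
\end{align}
All other clocks and labels are unchanged, and $m'$ is the new label of the item. We write $\Phi(z,m)=(z',m')$.

In words, the request tries to advance the clock of its server by one. If that clock gets $b$ ahead of the slowest clock, then the rest of the unit passes to the slowest server, and the item goes with it. Exactly one integer part increases, and it belongs to $m$ or $m'$ (Lemma~\ref{le:bij}). That server answers the request.

When the item stays, $S_m$ performs an ordinary LRU access. When it moves, $S_m$ drops its copy, if any, and $S_j$ fetches the item and inserts it by the LRU rule. If $S_m$ has to answer in a move, it does so first, fetching the item without storing it when necessary.

\emph{Epochs.} The router has a parameter $E\in\{1,2,\dots\}\cup\{\infty\}$. An epoch consists of $2Nb$ \emph{alignment steps} followed by $E$ regular steps. For $E=\infty$ there is only one epoch.

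When an epoch starts after step $s$, the router resets all labels to $H$ and drops the items whose labels change. It then draws $z$ uniformly from $\Omega_{s+2Nb}$, independently of everything else. In an alignment step, the request goes to a least loaded server among those with $L_m<\lfloor z_m\rfloor$. The requested item is not stored, and any existing copy of it is dropped.

Let $z(t)$ and $h_t$ be the clocks and labels after step $t$.

\begin{theorem}\label{th:router}
Under Assumption~\ref{as:suha}, for every $E$ and every trace, the reflection router is $b$-balanced. If $t$ is a regular step or the last alignment step of an epoch, then $L_m(t)=\lfloor z_m(t)\rfloor$ for all $m$, and
\begin{align}\label{eq:inv}
(z(t),h_t)\ \text{is uniform on}\ \Omega_t\times[N]^D.
\end{align}
Each regular step is a move with probability exactly $p$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:router}.
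\end{proof}

Thus the current labels satisfy Assumption~\ref{as:suha} again, and they are independent of the loads. This holds although every move was made in response to the loads.

\subsection{Equivalence with a virtual cache}

\begin{theorem}\label{th:lru}
Let $0<\epsilon<1$, $k_\pm=\lceil(1\pm\epsilon)Nx\rceil$ and $\delta=e^{-\epsilon^2x/4}$. Under Assumption~\ref{as:suha}, the reflection router with LRU servers has the following properties on every trace.

(a) If $E=\infty$, then
\begin{align}\label{eq:main}
M_{k_+}-\delta T\le\Ex M\le M_{k_-}+(p+\delta)T+4Nb.
\end{align}

(b) If $E=4Nb^2$, then
\begin{align}\label{eq:small}
\Ex M\le M_{k_-}+(3/b+\delta)T+4Nb.
\end{align}
In this case the number of labels that differ from $H$ at any given time is at most $4Nb^2$, and its expectation is less than $4Nb$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:lru}.
\end{proof}

For $\epsilon=x^{-1/3}$ and $x\to\infty$, we have $k_\pm\sim Nx$ and $\delta\to0$, uniformly in $N$, $b$ and the trace. In part~(a) the table of changed labels can grow with the trace. In part~(b) its size bound depends on neither $T$ nor $x$, and all other items are located by consistent hashing.

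The same rule applies beyond LRU if the router keeps a directory of all cached items. A \emph{demand policy} is a replacement policy that starts empty and fetches only the requested item, and only on a miss. FIFO, CLOCK and LRU are examples.

\begin{theorem}\label{th:any}
Let $x\ge1$, and let $\mathcal A$ be a demand policy for a single cache of size $Nx$, with miss count $M_{\mathcal A}$. There is a $b$-balanced randomized cluster, whose router simulates $\mathcal A$, that stores exactly the content of $\mathcal A$ from step $2Nb$ on. On every trace it satisfies
\begin{align}
\Ex M\le\Ex M_{\mathcal A}+2pT+4Nb.
\end{align}
\end{theorem}
\begin{proof}
See Section~\ref{pf:any}.
\end{proof}

\subsection{Lower bounds}

Parts (a) and (b) of the next theorem hold for every execution. They therefore apply to any server size, and to clusters that know the trace in advance.

\begin{theorem}\label{th:lower}
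Consider any $b$-balanced cluster.

(a) Suppose that after each step no item is stored on two servers. On the trace that repeats one item $T\ge 1$ times, $M_k=1$ for all $k\ge1$, whereas $M\ge pT-2N$.

(b) Let the trace consist of bursts of $\Lambda$ consecutive requests, each burst for a new item. Then for all $k\ge1$,
\begin{align}\label{eq:lower}
\frac{M-M_k}{T}\ge\frac1{b+\Lambda/N}-\frac1\Lambda.
\end{align}
The right side is at least $(1-2/\sqrt N)/b$ for $\Lambda=\lceil b\sqrt N\rceil$, and at least $1/(12b)$ for $\Lambda=2Nb$.

(c) Suppose that the cluster is deterministic and online. Let $k\ge(1/2+\gamma)Nx$ with $\gamma>0$. There are arbitrarily long traces with $M_k\le k$ and
\[
M\ge\Big(1-\frac1N-\frac b{\gamma x}\Big)T.
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:lower}.
\end{proof}

Parts (a) and (b) match~(\ref{eq:main}). The construction for part~(c) also defeats a randomized cluster if the requests may depend on its current contents. The assumption that the trace is fixed in advance therefore cannot simply be removed.

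Faster servers do not change the order of the price. Suppose we only require that each server answer at most $\beta+\theta n/N$ of any $n$ consecutive requests, where $\beta\ge1$ and $\theta\ge1$ is fixed. Each burst then needs at least $\Lambda/(\beta+\theta\Lambda/N)$ servers. With $\Lambda=\lceil\beta\sqrt N\rceil$, the excess miss ratio is at least $(1-o(1))/\beta$ as $N\to\infty$. By~(\ref{eq:window}), our router meets this requirement with $\theta=1$ and $\beta=2b$. For this weaker notion of balance, our bounds are thus asymptotically a factor of two apart.

\subsection{Independent requests with Zipf popularities}

We now take the request model of~\cite{jqt}. Requests are i.i.d., and item $i$ has probability $q_i$, where $q_1\ge q_2\ge\cdots$ and $q_i\sim c/i^\alpha$ with $\alpha>1$. By Theorem~3 of Jelenkovi\'c~\cite{jel}, the stationary miss probability of an LRU cache of size $k$ satisfies
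\begin{align}\label{eq:jel}
P(k)\sim\frac{c\,\Gamma(1-1/\alpha)^\alpha}{\alpha\,k^{\alpha-1}},\qquad k\to\infty.
\end{align}
It is shown in~\cite{jqt} that $N$ identical hashed servers without load control have miss ratio asymptotic to $P(Nx)$.

A \emph{ring rule} uses a ring of $vN$ equal arcs, with $v$ arcs per server. Here $H$ maps the items to arcs independently and uniformly. Before each request, a proper subset of the servers is declared full. The request walks along the ring from its own arc to the first arc whose owner is not full. The full servers and the stored items may be chosen in any way, provided that, given $H$, they are jointly independent of the coming request. In particular, they may depend on past requests and queue lengths.

We write $f\lesssim g$ if $\limsup f/g\le1$ as $x\to\infty$, and $f\gtrsim g$ if $g\lesssim f$.

\begin{theorem}\label{th:zipf}
Fix $N$ and the popularities above.

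(a) Fix $v\ge1$ and $\theta\ge1$ with $N\ge2\theta/q_1$. For each $x$, take a ring rule such that, almost surely, $\limsup_{T}\Ex[L_m(T)\mid H]/T\le\theta/N$ for all $m$. Then, for almost every $H$,
\begin{align}\label{eq:ring}
\liminf_{T\to\infty}\frac{\Ex[M\mid H]}T\gtrsim
\Big(\frac{q_1}{4\theta v}\Big)^{\alpha}\frac{c\,x^{1-\alpha}}{2(\alpha-1)}.
\end{align}

(b) Let $b=b(x)\to\infty$ arbitrarily slowly. There is $f=o(x)$ with the following property. Store the $f$ most popular items permanently on every server, and use the reflection router with $E=\infty$ and LRU in the remaining space. Then, under Assumption~\ref{as:suha},
\begin{align}\label{eq:keep}
\limsup_{T\to\infty}\Ex M/T\lesssim P(Nx).
\end{align}
\end{theorem}
\begin{proof}
See Section~\ref{pf:zipf}.
\end{proof}

The right side of~(\ref{eq:ring}) does not involve $N$. By~(\ref{eq:jel}), a ring rule is asymptotically no better than one LRU cache of size $\kappa x$, where $\kappa$ depends only on $\alpha$, $q_1$, $\theta$ and $v$. It misses at least a constant times $N^{\alpha-1}$ as often as the cluster in part~(b). This bound becomes uninformative when $v$ is of order $N^{1-1/\alpha}$ or larger, and it does not cover the independent probe sequences of~\cite{ccs}.

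\section{Examples}\label{s:ex}

The following examples are direct calculations rather than simulations.

\begin{example}
Let $N=3$ and $b=2$. Suppose that after the $12$ alignment steps the clocks are $(4,\,5\frac13,\,3\frac23)$, item $d$ has label $2$, and item $d'$ has label $1$. The requests $d,d,d,d'$ are handled as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccccc}
$t$ & $R_t$ & label & $z(t)$ & $J_t$\\ \hline
13 & $d$ & $2\to3$ & $(4,\ 5\frac23,\ 4\frac13)$ & 3\\
14 & $d$ & $3$ & $(4,\ 5\frac23,\ 5\frac13)$ & 3\\
15 & $d$ & $3\to1$ & $(4\frac13,\ 5\frac23,\ 6)$ & 3\\
16 & $d'$ & $1$ & $(5\frac13,\ 5\frac23,\ 6)$ & 1
\end{tabular}
\end{center}
The new server answers at step $13$, and the old server answers at step $15$. In both moves, two clocks exchange their fractional parts.
\end{example}

\begin{example}
Take $N=100$, $x=10^6$, $b=1000$ and $\epsilon=0.01$, so that $p=0.00099$ and $\delta=e^{-25}$. On every trace, the expected long-run miss ratio is less than $0.001$ above that of a virtual cache with $99\%$ of the total memory. No $1000$-balanced cluster can guarantee less than $0.0008$. The variant in Theorem~\ref{th:lru}(b) guarantees about $0.003$, and records on average fewer than $4\cdot10^5$ labels for $10^8$ cache slots.
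\end{example}

\section{Conclusion}

A hashed cluster can pool both its memory and its processing capacity on every fixed trace. For many large servers, keeping the loads within $b$ of each other raises the expected miss ratio by $(1+o(1))/b$ in the worst case, and no organization of the cluster does better. Our upper bounds on misses hold in expectation and assume a single router, fully random hashing and equal work per request. The load counts answered requests and omits the work of moving items. Several uncoordinated routers and requests of unequal cost remain to be studied.

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:router}}\label{pf:router}

Lemma~\ref{le:coord} gives coordinates on $\Omega_t$. Lemma~\ref{le:bij} shows that a regular step is invertible, and Lemma~\ref{le:align} handles the alignment steps.

For $z\in\Omega_t$, let $a$ be the index of the smallest clock. For $i\ne a$, write
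\begin{align}\label{eq:coord}
z_i-z_a=n_i+\pi_i/N,
\end{align}
with integers $n_i\ge0$ and $1\le\pi_i\le N-1$.

\begin{lemma}\label{le:coord}
The map $z\mapsto(a,n,\pi)$ is a bijection from $\Omega_t$ to the set of triples in which $a\in[N]$, each $n_i\in\{0,\dots,b-1\}$, and $\pi$ is a bijection from $[N]\setminus\{a\}$ to $\{1,\dots,N-1\}$. In particular, $|\Omega_t|=N!\,b^{N-1}$ for every $t$.
\end{lemma}
\begin{proof}
The fractional parts are distinct exactly when $\pi$ is a bijection. The spread of the clocks is less than $b$ exactly when all $n_i\le b-1$.

Distinct fractional parts in $\frac1N\mathbb Z$ add up to $(N-1)/2$. Hence the condition $\sum_i\lfloor z_i\rfloor=t$ reads $\sum_iz_i=t+(N-1)/2$. By~(\ref{eq:coord}), this is equivalent to
\[
z_a=\Big(t-\sum_{i\ne a}n_i\Big)\Big/N.
\]
This number lies in $\frac1N\mathbb Z$, so every triple comes from exactly one $z$.
\end{proof}

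\begin{lemma}\label{le:bij}
The map $\Phi$ is a bijection from $\Omega_t\times[N]$ to $\Omega_{t+1}\times[N]$. If $\Phi(z,m)=(z',m')$, then exactly one integer part changes. It increases by one, and its index is $m$ or $m'$.
\end{lemma}
\begin{proof}
Let $j$ index the smallest clock other than $z_m$. All clocks other than $z_m$ lie in $[z_j,z_j+b)$.

Suppose that the item stays. Then $z'_m<z_j+b$, so $z'_m-z_i<b$ for every $i\ne m$. Also $z_i-z_m<b$, which gives
\begin{align}\label{eq:case1}
\max_{i\ne m'}z'_i-z'_{m'}<b-1.
\end{align}
The fractional parts are unchanged and $\lfloor z_m\rfloor$ grows by one. Hence $z'\in\Omega_{t+1}$.

Suppose that the item moves. Since $z_m-z_j$ is not an integer,
\begin{align}\label{eq:wall}
z_j+b-1<z_m<z_j+b.
\end{align}
By~(\ref{eq:move}), the clocks of $m$ and $j$ increase by positive amounts with sum one. They exchange their fractional parts, so the sum of all integer parts grows by one. No integer part decreases. Therefore exactly one of $\lfloor z_m\rfloor$ and $\lfloor z_j\rfloor$ increases, and it does so by one.

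We have $z'_j\in(z_j,z_j+1)$. Thus all new clocks lie in $(z_j,z_j+b]$, and $z'_m$ is the largest. This shows $z'\in\Omega_{t+1}$. Since $m'=j$, it also follows from~(\ref{eq:wall}) that
\begin{align}\label{eq:case2}
\max_{i\ne m'}z'_i-z'_{m'}=2b-1-(z_m-z_j)>b-1.
\end{align}

We now recover $(z,m)$ from $(z',m')$. Inequalities~(\ref{eq:case1}) and~(\ref{eq:case2}) tell us which case occurred. In the first case, $m=m'$ and $z_m=z'_m-1$. In the second case, $j=m'$, the index $m$ is that of the largest clock of $z'$, and
\[
z_j=z'_m-b,\qquad z_m=z'_j+b-1.
\]
So $\Phi$ is injective. Its domain and codomain have the same finite size by Lemma~\ref{le:coord}.
\end{proof}

Note that the integer parts of any $z\in\Omega_t$ differ by at most $b$.

\begin{lemma}\label{le:align}
Suppose that~(\ref{eq:bal}) holds at time $s$, and let $z\in\Omega_{s+2Nb}$. Then the $2Nb$ alignment steps are well defined, preserve~(\ref{eq:bal}), and end with $L_m=\lfloor z_m\rfloor$ for all $m$.
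\end{lemma}
\begin{proof}
The targets $\lfloor z_m\rfloor$ have mean $s/N+2b$ and differ by at most $b$. So each target is at least $s/N+b\ge L_m(s)$. The deficits sum to $2Nb$, and each step reduces one of them by one.

Suppose that a step chooses $m$, and let $i\ne m$. If $i$ is below its target, then $L_m+1\le L_i+1$. If $i$ has reached its target, then $L_m+1\le\lfloor z_m\rfloor\le L_i+b$. In both cases~(\ref{eq:bal}) is preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:router}]
Lemmas~\ref{le:bij} and~\ref{le:align} give $L_m(t)=\lfloor z_m(t)\rfloor$ at the stated times, and~(\ref{eq:bal}) at all times, by induction.

At the last alignment step of an epoch, the labels equal $H$ and the clocks are an independent uniform sample. So~(\ref{eq:inv}) holds at that step.

A regular step $t$ applies $\Phi$ to the clocks and the label of $R_t$, and leaves the other labels fixed. The item $R_t$ is not random. By Lemma~\ref{le:bij}, the step is therefore a fixed bijection from $\Omega_{t-1}\times[N]^D$ to $\Omega_t\times[N]^D$. It maps the uniform distribution to the uniform distribution, which proves~(\ref{eq:inv}).

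Finally, use the coordinates~(\ref{eq:coord}) for $z(t-1)$, and let $m=h_{t-1}(R_t)$. If $m=a$, then $z_m+1<z_j+1\le z_j+b$ and the item stays. If $m\ne a$, then $j=a$, and the item moves exactly when $n_m=b-1$. By~(\ref{eq:inv}) and Lemma~\ref{le:coord}, a move has probability $\frac{N-1}N\cdot\frac1b$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lru}}\label{pf:lru}

We prove the upper bound in a form that will also give Theorem~\ref{th:zipf}(b). Suppose that $f<x$ fixed items are \emph{pinned}, that is, stored permanently on every server. The LRU lists use the other $x-f$ slots. Requests for pinned items update the labels and clocks as usual, but they cause no fetch and change no list.

Let $T'$ be the number of requests for unpinned items, and let $T_0$ be the number of alignment steps. Put $\sigma=1$ if $E=\infty$, and $\sigma=2$ otherwise.

\begin{lemma}\label{le:upper}
For every $k\ge1$ and every trace,
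\begin{align}\label{eq:upper}
\Ex M\le M_k+(\sigma p+\eta)T'+2T_0+Nf,
\end{align}
where $\eta=\Pr[\Bin(k-1,1/N)\ge x-f]$.
\end{lemma}
\begin{proof}
Loading the pinned items costs $Nf$. From now on we consider only steps that request an unpinned item. Let $V$ be the number of moves in these steps. By Theorem~\ref{th:router}, $\Ex V\le pT'$.

An unpinned item is stored only at its label. Each request for it either puts it at the front of that server's list or leaves it unstored. Hence every list is ordered by the time of the last request in the whole trace.

An alignment step costs at most one miss. A regular step costs at most one miss for the item being absent, plus one for a move. Therefore
\begin{align}\label{eq:split}
M\le Nf+T_0+V+U,
\end{align}
where $U$ counts the regular steps whose item is not stored when they begin.

Let $A_t$ be the content of the virtual cache of size $k$ after step $t$. This set is not random. As in~\cite{bdft}, call an eviction from a list at step $u$ \emph{bad} if the evicted item lies in $A_u$. Let $B$ be the number of bad evictions.

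At most $M_k$ of the steps counted by $U$ have $R_t\notin A_{t-1}$. For any other such step, let $s<t$ be the previous request for $d=R_t$. Then $d\in A_u$ for all $s\le u<t$, and one of the following occurred:
\begin{enumerate}
\item step $s$ was an alignment step;
\item $d$ was dropped at the start of an epoch between $s$ and $t$;
\item $d$ suffered a bad eviction between $s$ and $t$.
\end{enumerate}
Each of these events is charged at most once, namely by the next request for its item. An event of the second kind requires $E<\infty$ and a move of $d$ in the epoch just ended. It follows that
\begin{align}\label{eq:U}
U\le M_k+T_0+(\sigma-1)V+B.
\end{align}

Suppose that step $u$ makes a bad eviction. It is a regular step, and the eviction takes place at the server $j=h_u(R_u)$. Before the step, the list of $S_j$ holds $x-f$ items other than $R_u$. The least recent of them is in $A_u$, so all of them are. All of them have label $j$ under $h_u$. Thus at least $x-f$ items of the fixed set $A_u\setminus\{R_u\}$ share the label of $R_u$. This set has at most $k-1$ elements, so by~(\ref{eq:inv}) the event has probability at most $\eta$.

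Hence $\Ex B\le\eta T'$. Taking expectations in~(\ref{eq:split}) and~(\ref{eq:U}) gives~(\ref{eq:upper}).
\end{proof}

We use the Chernoff bound in the following form. Let $Y$ be binomial with mean $\mu>0$, and let $\psi(r)=r-1-\ln r$. Then $e^{-y\psi(\mu/y)}$ bounds $\Pr[Y\ge y]$ when $y\ge\mu$, and it bounds $\Pr[Y\le y]$ when $0<y\le\mu$. For $0<\epsilon<1$ and $|r-1|\ge\epsilon$, we have $\psi(r)\ge\epsilon^2/4$. Hence
\begin{align}
\Pr[Y\ge y]&\le e^{-\epsilon^2y/4}\quad\text{if }\mu\le(1-\epsilon)y,\label{eq:ch1}\\
\Pr[Y\le y]&\le e^{-\epsilon^2y/4}\quad\text{if }\mu\ge(1+\epsilon)y.\label{eq:ch2}
\end{align}
The first bound is trivial when $\mu=0$.

\begin{proof}[Proof of Theorem~\ref{th:lru}]
Apply Lemma~\ref{le:upper} with $f=0$ and $k=k_-$. By~(\ref{eq:ch1}), $\eta\le\delta$.

If $E=\infty$, then $T_0\le2Nb$, which gives the upper bound in~(\ref{eq:main}).

If $E=4Nb^2$, there are at most $T/E+1$ epochs. So $2T_0\le T/b+4Nb$, and~(\ref{eq:small}) follows. A label can differ from $H$ only if its item has moved in the current epoch. The number of moves in an epoch is at most $E$, and its mean is at most $pE<4Nb$.

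It remains to prove the lower bound in~(\ref{eq:main}). Let $t$ be a miss of the virtual cache of size $k_+$, and put $d=R_t$. It suffices to show that $d$ is stored before step $t$ with probability at most $\delta$.

Nothing is stored during the alignment steps. We may therefore assume that the previous request for $d$ exists and was a regular step $s$. Let $G$ be the set of items requested strictly between $s$ and $t$. Then $|G|\ge k_+$.

Suppose that $d$ is still stored, at $m=h_{t-1}(d)$. Each item of $G$ with label $m$ under $h_{t-1}$ was placed ahead of $d$ in the list of $S_m$ at its last request. It cannot have been evicted before $d$. So fewer than $x$ items of $G$ share the label of $d$. By~(\ref{eq:inv}) and~(\ref{eq:ch2}), this has probability at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:any}}\label{pf:any}

\begin{proof}
Condition on the random choices of $\mathcal A$, which are independent of those made below. Number the slots of its cache from $1$ to $Nx$, and let an item keep its slot until it is evicted. Let $s_t$ be the slot in which $R_t$ is found or placed. If $\mathcal A$ declines to store $R_t$, put $s_t=1$. The sequence $(s_t)$ is now fixed.

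We give labels to slots instead of items. Let $\mathcal G$ be the set of maps from slots to $[N]$ that assign exactly $x$ slots to each server, and draw $g$ uniformly from $\mathcal G$. Run the $2Nb$ alignment steps. Then load the content of each slot $s$ onto server $g(s)$. At most $2Nb$ slots are occupied, so the total cost so far is at most $4Nb$.

At each later step, compute $\Phi(z,m)=(z',m')$ with $m=g(s_t)$. If $m'\ne m$, choose a uniformly random slot with label $m'$ and exchange its label with that of $s_t$. Transferring the contents of the two slots costs at most two misses.

The server whose integer part increased performs the access of $\mathcal A$ and answers the request. It does so before the exchange if it is $S_m$, and after the exchange otherwise. In either case it holds slot $s_t$ at that moment. So the access costs a miss only when $\mathcal A$ misses. Lemmas~\ref{le:bij} and~\ref{le:align} show that the cluster is $b$-balanced.

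We claim that $(z,g)$ remains uniform on $\Omega_t\times\mathcal G$. Let $\mathcal G_m$ be the set of labelings of the slots other than $s_t$ that give $x-1$ slots to $S_m$ and $x$ slots to every other server. These sets all have the same size. The claim says that $(z,m)$ is uniform and that, given $(z,m)$, the other labels are uniform on $\mathcal G_m$.

By Lemma~\ref{le:bij}, the pair $(z',m')$ is uniform and determines $(z,m)$. If $m'=m$, the other labels do not change. If $m'\ne m$, each element of $\mathcal G_{m'}$ arises from exactly $x$ elements of $\mathcal G_m$, and from each with probability $1/x$. The other labels are therefore uniform on $\mathcal G_{m'}$, which proves the claim.

As in Theorem~\ref{th:router}, each step makes an exchange with probability $p$. The bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{pf:lower}

Write $\lambda(t)=\min_mL_m(t)$. By~(\ref{eq:bal}), we have $t/N-b\le\lambda(t)\le t/N$.

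\begin{proof}[Proof of (a)]
If $\lambda(T)=0$, then $T\le Nb$ and the bound is trivial. Otherwise, let $t_i$ be the first time at which $\lambda=ib+1$, for $0\le i\le I$, where $I=\lfloor(\lambda(T)-1)/b\rfloor$.

Just before step $t_i$, the minimum load is $ib$, so all loads are at most $(i+1)b$. That step raises one load to $ib+1\le(i+1)b$. At time $t_{i+1}$, all loads exceed $(i+1)b$. Hence every server answers a request during $(t_i,t_{i+1}]$.

At most one server stores the item after step $t_i$, so this interval contains at least $N-1$ misses. Since $I\ge\lambda(T)/b-1\ge T/(Nb)-2$, we obtain $M\ge(N-1)I\ge pT-2N$.
\end{proof}

\begin{proof}[Proof of (b)]
There are $n=T/\Lambda$ bursts, and $M_k=n$. Suppose that $r_i$ servers answer requests of burst $i$, and that $\lambda$ grows by $\Delta_i$ during this burst. Each of these servers must fetch the item of the burst at some time, so $M\ge\sum_ir_i$.

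By~(\ref{eq:bal}), no load grows by more than $b+\Delta_i$ during burst $i$. Hence $r_i\ge\Lambda/(b+\Delta_i)$. The average of the $\Delta_i$ is $\lambda(T)/n\le\Lambda/N$. Jensen's inequality now gives
\[
M\ge\sum_{i=1}^n\frac\Lambda{b+\Delta_i}\ge\frac T{b+\Lambda/N},
\]
which is~(\ref{eq:lower}).

For $\Lambda=\lceil b\sqrt N\rceil$, put $u=1/\sqrt N$. Then $\Lambda/(Nb)\le u+u^2$ and $1/\Lambda\le u/b$. Since $1/(1+u+u^2)\ge1-u$, the right side of~(\ref{eq:lower}) is at least $(1-2u)/b$.

For $\Lambda=2Nb$, it equals $1/(3b)-1/(2Nb)\ge1/(12b)$.
\end{proof}

\begin{proof}[Proof of (c)]
Fix $k$ items. We build a trace on these items, so that $M_k\le k$. The cluster is deterministic and online, and we can therefore choose each block of requests with knowledge of the current contents.

If one of the $k$ items is stored nowhere, the next block is a single request for it. This costs a miss.

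Otherwise, let $w$ be the number of these items that have exactly one copy. Then $w+2(k-w)\le Nx$, so $w\ge2\gamma Nx$. Some server thus holds the only copies of $n=\lceil2\gamma x\rceil$ items. The next block requests each of them once. By~(\ref{eq:window}), that server answers at most $n/N+2b$ of these requests. Each of the other items must be fetched during the block.

In both cases, the block has at least $1-1/N-b/(\gamma x)$ misses per request.
\end{proof}

\subsection{Proof of Theorem~\ref{th:zipf}}\label{pf:zipf}

\begin{proof}[Proof of (a)]
Put $\ell=\lfloor q_1N/(2\theta)\rfloor$, so that $\ell\ge q_1N/(4\theta)$. Let $\mathcal I$ consist of the $\ell$ consecutive arcs that start with the arc of item $1$. They have at most $\ell$ owners. Let $F_t$ be the event that all these owners are full before step $t$.

If $F_t$ fails and $R_t$ is item $1$, then one of these owners answers. Given $H$, the request $R_t$ is independent of $F_t$. The load condition therefore yields
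\[
q_1\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[F_t^c\mid H]\le\frac{\theta\ell}N\le\frac{q_1}2.
\]
So the time average of $\Pr[F_t\mid H]$ has lower limit at least $1/2$.

Let $i_1<i_2<\cdots$ be the items hashed into $\mathcal I$. On $F_t$, a request for any of them goes to one and the same server, which stores at most $x$ items. Given $H$, the full servers and the stored items, step $t$ then has a miss with probability at least $\sum_{n>x}q_{i_n}$. Consequently
\begin{align}\label{eq:half}
\liminf_{T\to\infty}\frac{\Ex[M\mid H]}T\ge\frac12\sum_{n>x}q_{i_n}.
\end{align}

The items $i\ge2$ fall into $\mathcal I$ independently, each with probability $\phi=\ell/(vN)\ge q_1/(4\theta v)$. By the strong law of large numbers, $i_n\sim n/\phi$ almost surely. Hence
\[
\sum_{n>x}q_{i_n}\sim\frac{c\,\phi^\alpha x^{1-\alpha}}{\alpha-1}.
\]
Together with~(\ref{eq:half}), this proves~(\ref{eq:ring}).
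\end{proof}

\begin{proof}[Proof of (b)]
Let $\omega=1/b+\exp(-x^{1/3}/8)$, which tends to zero. Choose
\[
f=\Big\lceil x\max\big\{\omega^{1/(2\alpha-2)},\,x^{-1/2}\big\}\Big\rceil.
\]
Then $f\to\infty$, $f=o(x)$ and $\omega f^{1-\alpha}\le\sqrt\omega\,x^{1-\alpha}$. Take $x$ large enough that $f\le x/2$, and put $k=\lceil(1-x^{-1/3})N(x-f)\rceil$. By~(\ref{eq:ch1}), the constant $\eta$ of Lemma~\ref{le:upper} is at most $\exp(-x^{1/3}/8)$.

Apply that lemma conditionally on the trace and take expectations. The virtual cache agrees with its stationary version once $k$ distinct items have been requested, so $\Ex M_k/T\to P(k)$. We obtain
\[
\limsup_{T\to\infty}\frac{\Ex M}T\le P(k)+\omega\sum_{i>f}q_i.
\]
The last term is $o(x^{1-\alpha})$. Since $k\sim Nx$, relation~(\ref{eq:jel}) gives~(\ref{eq:keep}).
\end{proof}

\end{document}
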